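# The Doubling Constant Governs the Approximability of k-Median with Monotone Pairwise Interaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconciliation k-Median opens exactly $k$ centres in a metric space and pays, besides the service cost, the distance between every two centres. We study the problem in which two centres at distance $r$ pay $g(r)$, for a fixed positive, polynomial-time computable function $g$. Let $\Delta$ be the supremum of the factors by which $g$ changes when its argument changes by a factor of at most 2.

For every monotone $g$ with $\Delta<\infty$ we give a deterministic $(\Delta+48)$-approximation. Under the Exponential Time Hypothesis (ETH), no constant factor below $\Delta$ is possible in polynomial time. We reach $\Delta+\varepsilon$ in three cases: if $g$ is monotone and there are no clients, if $g$ is nondecreasing and $\Delta\ge 9$, and if $g(r)=r^{-s}$ for an integer $s\ge6$. Without clients and for nonincreasing $g$, the greedy algorithm already achieves $\Delta$. In particular, it approximates the minimum Riesz $s$-energy within $2^s$ in every metric space.

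Finally, under ETH, a monotone or valley-shaped $g$ admits a constant-factor approximation if and only if $\Delta$ is finite.

## 1 Introduction

In the k-Median problem, a set of centres is judged only by how well it serves the clients. The reconciliation k-Median [OG19] also judges how the centres relate to each other, by charging the sum of their pairwise distances. Its standard interpretation is the choice of a committee that should represent the voters and still be able to agree.

Charging the distance itself is only one way to model this. Deep disagreements may be disproportionately expensive, which suggests a charge of $r^p$ for two members at distance $r$. The charge may instead saturate, or jump at a threshold. In other applications similar centres are redundant, and the charge should decrease with $r$, as the Riesz energy $r^{-s}$ does. A committee that should be diverse without being polarized calls for a charge that first decreases and then increases.

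We therefore ask which charges can be approximated, and how well. For monotone charges, the answer depends, up to an additive constant, on a single number: how much the charge can change when a distance is doubled or halved.

### 1.1 Related Work

Ordozgoiti and Gionis [OG19] introduced the reconciliation k-Median. The thesis [Th], which is our starting point, shows that multi-swap local search has an unbounded locality gap for it. It states a 6.5-approximation in expectation, based on a reduction of Spoerhase and Khodamoradi and on the rounding of Charikar and Li [CL12]; see also [SKR+23]. The reduction guesses one hub and turns the distances to this hub into opening costs. Without clients, the same idea is the classical 2-approximation for compact location [KMN+97].

For k-Median itself a factor of $2+\varepsilon$ is known [CGL+25, BGH+26], and a recent preprint gives $1+2/e+\varepsilon$ [Ope26].

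For decreasing charges, the closest results concern greedy algorithms. Farthest-first traversal [Gon85] approximates the largest possible minimum distance within 2 [RRT94]. Birnbaum and Goldman [BG09] prove the same factor for the greedy maximization of the sum of distances. In potential theory, greedy energy points have been analysed asymptotically [LS10].

Selecting $k$ points of minimum Riesz energy is NP-hard. It is solvable exactly on lines and ultrametrics [Emm26, EPD26], and parameterized and geometric algorithms are given in [EA26]. We are not aware of an earlier tight polynomial-time approximation factor for it in general metrics, or of a classification covering all monotone charges.

### 1.2 Our Results

Let $g$ be the charge and let $\Delta<\infty$ be its doubling constant (Definition 2). We obtain the following factors by deterministic algorithms that run in polynomial time for fixed $g$ and $\varepsilon>0$.

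| Charge $g$ | Without clients | With clients |
|---|---|---|
| nondecreasing | $\Delta+\varepsilon$ (Theorem 8) | $\max\{9,\Delta+\varepsilon\}$ (Theorem 8) |
| nonincreasing | $\Delta$ (Theorem 11) | $\Delta+48$ (Theorem 13) |
| $r^{-s}$, integer $s\ge6$ | $2^s$ (Theorem 11) | $2^s+\varepsilon$ (Theorem 14) |
| valley-shaped | $5\Delta+48$ (Theorem 15) | $5\Delta+48$ (Theorem 15) |

Under ETH, no constant factor below $\Delta$ is possible for any $g$ (Theorem 16).

For nondecreasing charges, a single hub can lose an additional factor of 2. We show that a constant number of hubs, each with a quota, loses only $1+\varepsilon$ beyond the doubling of distances.

For nonincreasing charges, the main tool is an exchange lemma that resembles the augmentation axiom of a matroid. It holds at all distance scales at once, with a distortion of exactly 2. It bounds the greedy algorithm and also yields valid inequalities for the k-Median linear programme.

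The additive constants matter when $\Delta$ is small. In particular, we do not improve the known factors for $g(r)=r$.

## 2 Definitions

Throughout, $(F\cup C,d)$ is a finite metric space with rational distances. Here $F$ is the set of facilities and $C$ is the possibly empty set of clients. We write $d(j,S)=\min_{i\in S}d(j,i)$, with $d(j,\emptyset)=\infty$.

**Definition 1 (Potential).** A *potential* is a polynomial-time computable function $g:\mathbb Q_{>0}\to\mathbb Q_{>0}$. It is *attractive* if it is nondecreasing and *repulsive* if it is nonincreasing. It is *valley-shaped* if, for some rational $r_0>0$, it is nonincreasing on $(0,r_0]$ and nondecreasing on $[r_0,\infty)$.

**Definition 2 (Doubling Constant).** The *doubling constant* of $g$ is
$$\Delta=\Delta(g)=\sup\{\,g(r')/g(r)\;:\;r/2\le r'\le 2r\,\}\in[1,\infty].$$

For example, $g(r)=r^p$ has $\Delta=2^{|p|}$. For $S\subseteq F$ and $i\in F$ we define the service cost, the energy of $S$ and the load of $i$ by
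$$\mathrm{cost}_s(S)=\sum_{j\in C}d(j,S),\qquad E_g(S)=\sum_{\{i,i'\}\subseteq S,\ i\ne i'}g(d(i,i')),\qquad W_g(i,S)=\sum_{i'\in S\setminus\{i\}}g(d(i,i')).$$

**Definition 3 (g-k-Median).** An instance is a tuple $(F,C,d,k,\lambda)$ with $1\le k\le|F|$ and rational $\lambda>0$. The task is to find $S\subseteq F$ with $|S|=k$ that minimizes
$$\mathrm{cost}(S)=\mathrm{cost}_s(S)+\lambda E_g(S).$$

The reconciliation k-Median is the case $g(r)=r$. Replacing $g$ by $\lambda g$ changes neither its shape nor $\Delta$, so we take $\lambda=1$ in Sections 3 and 4. We call a subset of $F$ of size $k$ a *$k$-set*. For opening costs $f_i\ge0$ we write $f(S)=\sum_{i\in S}f_i$.

We also use
$$g^+(r)=g(2r),\qquad g^+(0)=0,\qquad g^-(r)=g(r/2).$$
Both $E_{g^+}(S)$ and $E_{g^-}(S)$ are at most $\Delta E_g(S)$.

## 3 Reducing Attractive Potentials to Opening Costs

In this section $g$ is attractive and $\Delta<\infty$. For any facility $m$ and distinct facilities $a,b$, we have $d(a,b)\le2\max\{d(a,m),d(b,m)\}$. Hence $g(d(a,b))\le g^+(d(a,m))+g^+(d(b,m))$. Summing over the pairs of a nonempty set $P$ gives
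$$E_g(P)\le(|P|-1)\sum_{b\in P}g^+(d(b,m)).\tag{1}$$

This is the single-hub reduction of [Th, SKR+23] for a general potential. We refine it by using several hubs. Guessing a constant number of representatives is a familiar idea from min-sum clustering [FKKR03].

### 3.1 Hubs with Quotas

Fix $\varepsilon\in(0,1]$ and a rational $\gamma$ with $0<\gamma\le\varepsilon/(4\Delta)$. We split $k$ into quotas $k_1,\dots,k_t$. Start with $n_1=k$. While $n_l>0$, set
$$k_l=\begin{cases}\lceil\gamma n_l\rceil&\text{if }n_l>\gamma k,\\ n_l&\text{if }n_l\le\gamma k,\end{cases}\qquad n_{l+1}=n_l-k_l.$$
The second case can occur only for $l=t$. Since $n_l\le(1-\gamma)^{l-1}k$, the number of quotas is at most $1+\lceil\gamma^{-1}\ln\gamma^{-1}\rceil$, a constant.

**Definition 4 (Plan).** A *plan* consists of hubs $m_1,\dots,m_t\in F$ and radii $r_l\in\{d(m_l,i):i\in F\}$. Facility $i$ is *allowed* in class $l$ if $d(i,m_l)\le r_l$. Its price in this class is
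$$p_{il}=(k_l-1)\,g^+(d(i,m_l))+\sum_{h<l}k_h\,g^+\big(\max\{r_h,d(i,m_h)\}\big).$$
A *realization* of the plan consists of disjoint sets $P_1,\dots,P_t$, where $P_l$ consists of $k_l$ facilities allowed in class $l$. Its price is $\sum_l\sum_{i\in P_l}p_{il}$.

There are at most $|F|^{2t}$ plans.

**Lemma 5.** *The price of every realization is at least $E_g(P_1\cup\dots\cup P_t)$.*

*Proof.* By (1), the first terms of the prices pay for the pairs inside the classes. Now let $a\in P_h$ and $b\in P_l$ with $h<l$. Then
$$d(a,b)\le r_h+d(b,m_h)\le2\max\{r_h,d(b,m_h)\}.$$
So the term with index $h$ in $p_{bl}$ pays for all $k_h$ pairs between $b$ and $P_h$. ∎

**Lemma 6.** *Every $k$-set $O$ is the union of a realization of some plan with price at most $(1+\varepsilon)E_{g^+}(O)$.*

*Proof.* Write $E=E_{g^+}$ and $W=W_{g^+}$. Start with $O_1=O$. Given $O_l$, we make the following choices:

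- $m_l$ is a facility of $O_l$ that minimizes $W(\cdot,O_l)$;
- $P_l$ consists of the $k_l$ facilities of $O_l$ nearest to $m_l$;
- $r_l=\max_{i\in P_l}d(i,m_l)$ and $O_{l+1}=O_l\setminus P_l$.

Then $|O_l|=n_l$. Put $G_l=k_lW(m_l,O_l)$ and $G=\sum_lG_l$. Every $i\in O_{h+1}$ satisfies $d(i,m_h)\ge r_h$. Collecting the terms of the prices by their hub therefore shows that the total price is at most $G$.

By the choice of $m_l$,
$$G_l\le\sum_{a\in P_l}W(a,O_l)=E(O_l)-E(O_{l+1})+E(P_l).$$
Summing over $l$ gives
$$G\le E(O)+\sum_lE(P_l).\tag{2}$$

Suppose that $n_l>\gamma k$. Then $k_l-1<\gamma n_l$. Since $P_l$ consists of the facilities nearest to $m_l$, inequality (1) gives
$$E(P_l)\le\Delta E_g(P_l)\le\Delta(k_l-1)\frac{k_l}{n_l}W(m_l,O_l)\le\Delta\gamma G_l.$$

If $n_t\le\gamma k$, we apply (1) to $P_t$ with the hub $m_1$. Since $W(m_1,O)\le2E(O)/k$, we obtain
$$E(P_t)\le\Delta\gamma k\,W(m_1,O)\le2\Delta\gamma E(O).$$

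Inserting both bounds into (2) yields
$$G\le\frac{1+2\Delta\gamma}{1-\Delta\gamma}E(O)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}E(O)\le(1+\varepsilon)E(O).\qquad∎$$

### 3.2 Rounding with Quotas

For a fixed plan we use the following constraints. The variable $u_{il}$ exists only if $i$ is allowed in class $l$.
$$\sum_iu_{il}=k_l,\qquad y_i=\sum_lu_{il}\le1,\qquad\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i,\qquad u_{il}\ge0.\tag{LP}$$

Given a feasible point, let $c_j=\sum_id(i,j)x_{ij}$ and $y(L)=\sum_{i\in L}y_i$. The rounding below is a simple form of the method of [CL12]; see also [KKN+11]. We give a full proof because we need it with quotas and with a variable filtering parameter $\kappa\ge4$.

1. **Filtering phase.** Scan the clients by nondecreasing $c_j$. If an earlier representative $a$ has $d(j,a)\le\kappa c_j$, set $\rho(j)=a$. Otherwise make $j$ a representative and set $\rho(j)=j$. Then $c_{\rho(j)}\le c_j$ and $d(j,\rho(j))\le\kappa c_j$. Distinct representatives satisfy
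$$d(a,b)>\kappa\max\{c_a,c_b\}.\tag{3}$$

2. **Bundling phase.** For a representative $a$, let $R_a$ be the distance to the nearest other representative, or $\infty$ if there is none. Put $U_a=\{i\in F:d(i,a)<R_a/2\}$. These bundles are disjoint. By Markov's inequality and (3), $y(U_a)\ge1-2c_a/R_a>1/2$.

3. **Matching phase.** Repeatedly match the two closest unmatched representatives, until at most one is left.

4. **Sampling phase.** Let $\mathcal L$ consist of $F$, the singletons, the nonempty sets $\{i\in U_a:d(i,a)\le r\}$, and the sets $U_a\cup U_b$ for matched pairs. This family is laminar.

   Regard $u$ as a flow in which class $l$ sends $k_l$ units to the singletons, from where they travel up the inclusion tree of $\mathcal L$. Give the arc leaving $L$ the bounds $\lfloor y(L)\rfloor$ and $\lceil y(L)\rceil$. All bounds are integers, so we can write the flow in polynomial time as a convex combination of polynomially many integral flows.

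The last phase gives an explicit distribution over realizations. Let $S$ denote the union of the random realization. Facility $i$ lies in class $l$ with probability $u_{il}$. For $L\in\mathcal L$, the number $|S\cap L|$ is $\lfloor y(L)\rfloor$ or $\lceil y(L)\rceil$ and has mean $y(L)$. Therefore
$$\Pr[S\cap L=\emptyset]=\max\{0,1-y(L)\}.\tag{4}$$

Let $D(S)$ be the set of representatives $a$ with $S\cap U_a\ne\emptyset$. Since the bundles are disjoint, $|D(S)|\le k$.

**Lemma 7.** *Every representative $j$ satisfies $\mathbb E[d(j,S)]\le5c_j$ and $\mathbb E[d(j,D(S))]\le4c_j$.*

*Proof.* For $r<R_j/2$, equation (4) gives $\Pr[d(j,S)>r]\le\sum_{i:d(i,j)>r}x_{ij}$. The right-hand side integrates to at most $c_j$. If $R_j=\infty$, this proves the first bound, and the second holds because $j\in D(S)$.

Otherwise let $j'$ be the representative nearest to $j$. At least one of $j,j'$ gets matched. Let $\{a,b\}$ be the first matched pair that contains one of them. Both were available at that moment, so $d(a,b)\le R_j$. Hence $a$ and $b$ are within $2R_j$ of $j$, and $R_a,R_b\le R_j$.

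As $y(U_a\cup U_b)>1$, the set $S$ always meets $U_a\cup U_b$. Thus we always have
$$d(j,D(S))\le2R_j\qquad\text{and}\qquad d(j,S)\le\tfrac52R_j.$$

By (4), $S$ misses $U_j$ with probability at most $2c_j/R_j$. This proves the second bound. It also shows that the integral of $\Pr[d(j,S)>r]$ over $[R_j/2,\,5R_j/2]$ is at most $4c_j$, which completes the first. ∎

**Theorem 8.** *Let $g$ be attractive with $\Delta<\infty$, and fix $\varepsilon\in(0,1]$. In polynomial time we can find a $k$-set $S$ such that every $k$-set $O$ satisfies*
$$\mathrm{cost}(S)\le9\,\mathrm{cost}_s(O)+(1+\varepsilon)E_{g^+}(O).$$
*Hence g-k-Median has a $\max\{9,\Delta+\varepsilon\}$-approximation, and a $(\Delta+\varepsilon)$-approximation if $C=\emptyset$.*

*Proof.* For every plan whose (LP) is feasible, minimize $9\sum_jc_j+\sum_{i,l}p_{il}u_{il}$ and round with $\kappa=4$. Return the cheapest set that occurs in any of the resulting distributions.

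By Lemma 7, the expected service cost of client $j$ is at most $4c_j+5c_{\rho(j)}\le9c_j$. By Lemma 5, the expected energy is at most $\sum_{i,l}p_{il}u_{il}$. So some outcome costs at most the value of the linear programme.

For the plan of Lemma 6, this value is at most the claimed bound. The approximation factors follow after replacing $\varepsilon$ by $\varepsilon/\Delta$. ∎

## 4 Repulsive Potentials

For repulsive potentials we start from the greedy algorithm. We state it with opening costs and with an initial set $T$, since both are needed later.

> **Algorithm 1: Greedy$(T)$**
> **Input:** a set $T\subseteq F$ with $|T|\le k$, opening costs $f\ge0$
> **Output:** a $k$-set $S\supseteq T$
> 1. $S=T$
> 2. **while** $|S|<k$: add to $S$ a facility $i\notin S$ that minimizes $f_i+W_g(i,S)$
> 3. **return** $S$

### 4.1 Greedy Analysis

The following exchange lemma does not mention the potential. Its proof processes balls in order of their radii, in the manner of a Vitali covering argument.

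**Lemma 9.** *Let $S,O\subseteq F$ with $|S|<|O|$. Then some $o\in O\setminus S$ satisfies*
$$|\{s\in S:d(o,s)\le r\}|\;\le\;|\{o'\in O\setminus\{o\}:d(o,o')\le2r\}|\qquad\text{for all }r\ge0.\tag{5}$$
*For this $o$ and every repulsive $g$, we have $W_g(o,S)\le W_{g^-}(o,O)$.*

*Proof.* Suppose that every $o\in O$ has a radius $r_o\ge0$ at which (5) fails. Process $O$ by nondecreasing $r_o$. We assign to each $o$ an unused facility $\pi(o)\in S$ with $d(o,\pi(o))\le r_o$.

To see that this is possible, suppose that an earlier $o'$ has used a facility within distance $r_o$ of $o$. Then $d(o,o')\le r_o+r_{o'}\le2r_o$. So the number of used facilities within distance $r_o$ of $o$ is at most the right-hand side of (5) at $r_o$. The left-hand side is larger, so an unused facility exists.

Thus $\pi$ is an injection from $O$ to $S$, a contradiction. Hence some $o$ satisfies (5). Taking $r=0$ shows that $o\notin S$.

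By (5), for every $q\le|S|$, the $q$-th nearest facility of $O\setminus\{o\}$ is at most twice as far from $o$ as the $q$-th nearest facility of $S$. Since $g$ is positive and nonincreasing, comparing the two loads term by term proves the last claim. ∎

To handle the initial set, fix a $k$-set $O$. We call $s\in T$ *anchored* if
$$d(s,O)<\tfrac12\,d(s,T\setminus\{s\}).$$
Its *partner* $o_s$ is a facility of $O$ nearest to $s$. Distinct anchored facilities $s,s'$ satisfy $d(s,o_s)+d(s',o_{s'})<d(s,s')$. Therefore
$$o_s\ne o_{s'}\qquad\text{and}\qquad d(o_s,o_{s'})<2\,d(s,s').\tag{6}$$

**Lemma 10.** *Let $g$ be repulsive, let $H\subseteq T$ consist of anchored facilities, and let $P=\{o_s:s\in H\}$. Then $S=\mathrm{Greedy}(T)$ satisfies*
$$E_g(S)-E_g(T)+f(S\setminus T)\le E_{g^-}(O)-E_{g^-}(P)+f(O).$$

*Proof.* For $|T|\le m\le k$, let $S_m$ be the greedy set when it has $m$ elements. We construct sets
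$$O=O_k\supset O_{k-1}\supset\dots\supset O_{|T|}\supseteq P$$
with $|O_m|=m$.

Suppose that $O_{m+1}$ is given. By (6), $|P|=|H|$, so Lemma 9 applies to $S_m\setminus H$ and $O_{m+1}\setminus P$. It gives a facility $o\in O_{m+1}\setminus P$ outside $S_m\setminus H$ with
$$W_g(o,S_m\setminus H)\le W_{g^-}(o,O_{m+1}\setminus P).$$
Also $o\notin H$, since otherwise $o$ would be its own partner and lie in $P$. Hence $o\notin S_m$.

For $s\in H$, the choice of $o_s$ gives $d(o,o_s)\le d(o,s)+d(s,o_s)\le2d(o,s)$. Thus $W_g(o,H)\le W_{g^-}(o,P)$. Adding the two inequalities yields
$$W_g(o,S_m)\le W_{g^-}(o,O_{m+1}).$$

Set $O_m=O_{m+1}\setminus\{o\}$. The algorithm could have added $o$ to $S_m$. So its step from $S_m$ to $S_{m+1}$ increases $E_g+f$ by at most
$$f_o+W_{g^-}(o,O_{m+1})=f_o+E_{g^-}(O_{m+1})-E_{g^-}(O_m).$$
The lemma follows by summing over $m$, because $E_{g^-}(O_{|T|})\ge E_{g^-}(P)$ and $f\ge0$. ∎

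**Theorem 11.** *Let $g$ be repulsive. Then $S=\mathrm{Greedy}(\emptyset)$ satisfies*
$$E_g(S)+f(S)\le E_{g^-}(O)+f(O)$$
*for every $k$-set $O$. In particular, if $\Delta<\infty$ and $C=\emptyset$, the greedy algorithm is a $\Delta$-approximation for g-k-Median.*

*Proof.* Apply Lemma 10 with $T=\emptyset$. ∎

The greedy order does not depend on $k$, so one order works for all $k$ simultaneously. The proof also applies to real-valued $g$, and gives the factor $2^s$ for the Riesz energy with any real $s>0$. On a fixed instance we may take $g(r)=M-r$ with $M$ larger than all distances, which recovers the factor 2 of [BG09].

### 4.2 Adding the Service Cost

We first choose a set $T$ that serves the clients well and then complete it greedily. If the result has too much energy, Lemma 10 provides an inequality that cuts off the fractional solution from which $T$ was built. This follows the round-or-cut method of [CFLP00].

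Let $g$ be repulsive, fix a rational $\varepsilon\in(0,1]$, and put $\delta=\varepsilon/5$. We use (LP) with a single class of quota $k$ in which every facility is allowed. We add a variable $z\ge0$ and define
$$\Gamma(x,y,z)=\Big(\frac7\delta+5\Big)\sum_{j\in C}c_j+\frac{z+\sum_if_iy_i}{1-2\delta}.$$
Each $k$-set $O$ defines a feasible point $v_O$. In it, $y$ is the indicator vector of $O$, $x$ assigns every client to a nearest facility of $O$, and $z=E_{g^-}(O)+f(O)$.

**Lemma 12.** *Given a feasible rational point $(x,y,z)$, we can compute in polynomial time a $k$-set $S$ and a linear inequality with the following properties.*

*(a) Every point $v_O$ satisfies the inequality.*

*(b) If $(x,y,z)$ satisfies it, then $\mathrm{cost}(S)+f(S)\le\Gamma(x,y,z)$.*

*(c) Its encoding length is polynomial in the size of the instance, independently of $(x,y,z)$.*

*Proof.* Run the rounding of Section 3.2 with $\kappa=6/\delta$. By Lemma 7, one of its outcomes gives a set $D$ of at most $k$ representatives with
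$$\sum_{j\in C}d(\rho(j),D)\le4\sum_{j\in C}c_j.\tag{7}$$

For $a\in D$, let $A_a=\{i\in F:d(i,a)\le c_a/\delta\}$. Markov's inequality gives $\sum_{i\in A_a}x_{ia}\ge1-\delta$, and this also holds if $c_a=0$. By (3), for distinct $a,b\in D$ and any $i\in A_a$, $i'\in A_b$,
$$d(i,i')>\frac4\delta\max\{c_a,c_b\}.\tag{8}$$
In particular, the sets $A_a$ are disjoint.

Let $s_a$ be a facility of minimum opening cost in $A_a$. Put
$$T=\{s_a:a\in D\},\qquad S=\mathrm{Greedy}(T),\qquad Z=E_g(S)+f(S\setminus T).$$
With these objects fixed, define the affine function
$$M(x')=\sum_{a\in D}W_g(s_a,T)\Big(1-\sum_{i\in A_a}x'_{ia}\Big).$$
We return $S$ and the following inequality in the variables $(x',y',z')$:
$$z'+M(x')\ge Z.\tag{9}$$
Its coefficients are sums of polynomially many opening costs and values $g(d(i,i'))$, up to sign. This proves (c).

For (a), let $O$ be a $k$-set, and let $x^O$ be the assignment in $v_O$. Put $H=\{s_a:O\cap A_a\ne\emptyset\}$. Every $s_a\in H$ has $d(s_a,O)\le2c_a/\delta$, so it is anchored by (8). Each bracket in $M(x^O)$ is nonnegative, and it equals 1 if $s_a\notin H$. Therefore
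$$E_g(T)\le E_g(H)+\sum_{s\in T\setminus H}W_g(s,T)\le E_g(H)+M(x^O).\tag{10}$$
By (6), the set $P$ of partners satisfies $E_g(H)\le E_{g^-}(P)$. Lemma 10 and (10) now give
$$Z\le E_{g^-}(O)+f(O)+M(x^O),$$
which is (9) at $v_O$.

For (b), note that $M(x)\le\delta\sum_aW_g(s_a,T)=2\delta E_g(T)\le2\delta Z$. So (9) implies $Z\le z/(1-2\delta)$. The sets $A_a$ are disjoint and have $y(A_a)\ge1-\delta$. Hence
$$f(T)\le\frac1{1-\delta}\sum_if_iy_i.$$

It remains to bound the service cost. Let $j$ be a representative and let $a\in D$ be nearest to it. If $a=j$, then $d(j,T)\le c_j/\delta$. Otherwise (3) gives $c_a/\delta<d(j,a)/6$, and so $d(j,T)\le\frac76d(j,D)$. With (7) we obtain
$$\mathrm{cost}_s(S)\le\mathrm{cost}_s(T)\le\Big(\frac6\delta+\frac1\delta+\frac76\cdot4\Big)\sum_jc_j\le\Big(\frac7\delta+5\Big)\sum_jc_j.$$
Adding the bounds on $\mathrm{cost}_s(S)$, $Z$ and $f(T)$ proves (b). ∎

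**Theorem 13.** *Let $g$ be repulsive, let $f\ge0$, and fix a rational $\varepsilon\in(0,1]$. In polynomial time we can find a $k$-set $S$ such that every $k$-set $O$ satisfies*
$$\mathrm{cost}(S)+f(S)\le\frac{48}\varepsilon\,\mathrm{cost}_s(O)+(1+\varepsilon)\big(E_{g^-}(O)+2f(O)\big).$$
*In particular, if $\Delta<\infty$, then g-k-Median has a $(\Delta+48)$-approximation.*

*Proof.* For $k=1$ we try all facilities, so let $k\ge2$. We use the ellipsoid method in the following form [GLS88, Chapter 6]. Suppose a rational polyhedron is described by inequalities of polynomially bounded encoding length and is given by a separation oracle. Then one can find a point in it, or establish that it is empty, in oracle-polynomial time.

For a target $\tau$, let $Q_\tau$ be defined by (LP), $z\ge0$, $\Gamma\le\tau$, and all inequalities that Lemma 12 can produce. By (c), there are finitely many of these.

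At a query point, first check the explicit constraints and return a violated one if there is one. Otherwise apply Lemma 12. If (9) is violated, return it. If it is satisfied, stop: by (b), we have a set with $\mathrm{cost}(S)+f(S)\le\tau$. Any point of $Q_\tau$ also yields such a set. So the procedure succeeds unless $Q_\tau$ is empty. By (a), it succeeds whenever $\tau\ge\min_O\Gamma(v_O)$.

Start with $\tau=\min_{i\ne i'}g(d(i,i'))$, which is positive and at most $\min_O\Gamma(v_O)$. Multiply $\tau$ by $1+\delta$ until the procedure succeeds. This takes polynomially many rounds and gives
$$\mathrm{cost}(S)+f(S)\le(1+\delta)\,\Gamma(v_O)$$
for every $O$. Since $\delta=\varepsilon/5\le1/5$, we have
$$(1+\delta)\Big(\frac7\delta+5\Big)\le\frac{35}\varepsilon+13\le\frac{48}\varepsilon,\qquad\frac{1+\delta}{1-2\delta}\le1+\varepsilon.$$
This proves the first claim. For the second, take $f=0$ and a rational $\varepsilon$ with $48/(\Delta+48)\le\varepsilon\le\min\{1,48/\Delta\}$. ∎

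If $g$ decreases quickly enough, the partners pay for all of $T$, including its facilities that are not anchored.

**Theorem 14.** *Let $g$ be repulsive with $\Delta<\infty$ and $g(3r/4)\ge2g(r)$ for all $r$. For every fixed $\varepsilon>0$, g-k-Median has a $(\max\{49,\Delta\}+\varepsilon)$-approximation. For $g(r)=r^{-s}$ with an integer $s\ge6$, this factor is $2^s+\varepsilon$.*

*Proof.* Repeat the construction of Lemma 12 with $f=0$, $\delta=1/4$ and $\kappa=40$. Inequality (8) becomes $d(i,i')>32\max\{c_a,c_b\}$. The service cost is at most
$$\Big(40+4+\frac{11}{10}\cdot4\Big)\sum_jc_j\le49\sum_jc_j.$$

Every $s_a\in H$ now satisfies $d(s_a,O)\le8c_a<\frac14d(s_a,T\setminus\{s_a\})$. So distinct $s,s'\in H$ have $d(o_s,o_{s'})<\frac32d(s,s')$, and
$$g^-(d(o_s,o_{s'}))\ge g\big(\tfrac34d(s,s')\big)\ge2g(d(s,s')).$$
Thus $E_{g^-}(P)\ge2E_g(H)$. By Lemma 10 and (10), every $v_O$ satisfies
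$$z'+2M(x')\ge E_g(S)+E_g(T).$$

We use this inequality in place of (9). At the given point, $2M(x)\le4\delta E_g(T)=E_g(T)$. So if the point satisfies the inequality, then $E_g(S)\le z$. Hence Lemma 12 holds with $\Gamma=49\sum_jc_j+z$.

The search of Theorem 13, with a sufficiently small constant step for the targets, gives the claimed factor. For $g(r)=r^{-s}$ and $s\ge6$, we have $(4/3)^s\ge2$ and $\Delta=2^s\ge49$. ∎

### 4.3 Valley-Shaped Potentials

A valley-shaped potential splits into an attractive and a repulsive part. A single hub turns the attractive part into opening costs, which Theorem 13 can handle.

**Theorem 15.** *If $g$ is valley-shaped and $\Delta<\infty$, then g-k-Median has a $(5\Delta+48)$-approximation.*

*Proof.* Put $\alpha(r)=g(\max\{r,r_0\})$ and $\beta(r)=g(\min\{r,r_0\})$. Then $\alpha$ is attractive, $\beta$ is repulsive, and
$$\max\{\alpha,\beta\}\le g\le\alpha+\beta.$$

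For every $m\in F$, run Theorem 13 with the potential $\beta$ and the opening costs $f^m_i=(k-1)\alpha^+(d(i,m))$. Return the cheapest result. By (1), every $k$-set $S$ has $E_g(S)\le E_\beta(S)+f^m(S)$.

Let $O$ be optimal. The average of $f^m(O)$ over $m\in O$ is
$$\frac{2(k-1)}kE_{\alpha^+}(O)\le2\Delta E_g(O).$$
Also $E_{\beta^-}(O)\le\Delta E_g(O)$. So for some $m$, the result costs at most
$$\frac{48}\varepsilon\,\mathrm{cost}_s(O)+(1+\varepsilon)\,5\Delta\,E_g(O).$$
Choose $\varepsilon$ as in Theorem 13, with $5\Delta$ in place of $\Delta$. ∎

## 5 The Lower Bound

We use the following theorem of Manurangsi [Man17]. There is a constant $c>0$ such that, assuming ETH, no polynomial-time algorithm can distinguish the following two cases, given a graph on $n$ vertices and a number $k$:

1. The graph contains a clique of size $k$.
2. Every set of $k$ vertices induces at most $n^{-1/(\log\log n)^c}\binom k2$ edges.

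The reduction is the standard two-distance construction for dispersion problems, as in [RRT94].

**Theorem 16.** *Assume ETH. For every potential $g$ and every constant $\theta$ with $1\le\theta<\Delta(g)$, g-k-Median has no deterministic polynomial-time $\theta$-approximation, even if $C=\emptyset$.*

*Proof.* Choose rationals $r,r'$ with $r/2\le r'\le2r$ and $g(r')>\theta g(r)$. Given a graph, let $F$ be its vertex set. Put adjacent vertices at distance $r$ and all other distinct vertices at distance $r'$. The two values differ by a factor of at most 2, so this is a metric. Let $C=\emptyset$ and $\lambda=1$.

In the first case, some $k$-set costs $\binom k2g(r)$. In the second case, every $k$-set costs at least $(1-o(1))\binom k2g(r')$. For large $n$ this exceeds $\theta\binom k2g(r)$. A $\theta$-approximation would therefore distinguish the two cases. ∎

The theorem also holds if $C$ must be nonempty. Add one client at distance $\max\{r,r'\}$ from all facilities and take $\lambda$ large.

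Let $\theta^*(g)$ be the infimum of the constant factors achievable for g-k-Median in deterministic polynomial time, or $\infty$ if there is none. Theorems 8, 11 and 13–16 give the following classification.

**Corollary 17.** *Assume ETH.*

1. *If $g$ is monotone, then $\Delta\le\theta^*(g)\le\Delta+48$. On instances without clients, the corresponding infimum is exactly $\Delta$.*
2. *If $g$ is attractive and $\Delta\ge9$, or if $g(r)=r^{-s}$ for an integer $s\ge6$, then $\theta^*(g)=\Delta$.*
3. *If $g$ is monotone or valley-shaped, then $\theta^*(g)<\infty$ if and only if $\Delta<\infty$.*

## 6 Conclusion

Under ETH, we determined the approximability of every monotone pairwise interaction cost: exactly when there are no clients, and up to an additive constant when a k-Median service cost is added. Attractive and repulsive potentials need different algorithms, but in both cases the loss in energy comes from distorting distances by a factor of 2.

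Two questions remain open. The first is the exact factor with clients in the cases not covered by Corollary 17, in particular for small $\Delta$, where the difficulty of k-Median itself matters. The second is whether a finite doubling constant suffices for a constant factor without any assumption on the shape of $g$. Our methods do not cover $g(r)=\min\{r,1/r\}$, which favours tight groups of centres that lie far apart.

## References

[BG09] B. Birnbaum and K. J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica* 55, 2009.

[BGH+26] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[CFLP00] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[CGL+25] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. *STOC*, 2025.

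[CL12] M. Charikar and S. Li. A dependent LP-rounding approach for the k-median problem. *ICALP*, 2012.

[EA26] M. Emmerich and S. Atta. Parameterized complexity and geometric approximation of Riesz energy subset selection. arXiv:2611.13600, 2026.

[Emm26] M. Emmerich. Polynomial-time Riesz-energy subset selection for ordered point sets on lines and ℓ₁-staircases. arXiv:2606.16946, 2026.

[EPD26] M. Emmerich, K. Pereverdieva and A. Deutz. On the complexity of minimum Riesz s-energy subset selection in Euclidean and ultrametric spaces. arXiv:2605.04715, 2026.

[FKKR03] W. Fernandez de la Vega, M. Karpinski, C. Kenyon and Y. Rabani. Approximation schemes for clustering problems. *STOC*, 2003.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Gon85] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38, 1985.

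[KKN+11] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal and B. Saha. The matroid median problem. *SODA*, 2011.

[KMN+97] S. O. Krumke, M. V. Marathe, H. Noltemeier, V. Radhakrishnan, S. S. Ravi and D. J. Rosenkrantz. Compact location problems. *Theoretical Computer Science* 181, 1997.

[LS10] A. López García and E. B. Saff. Asymptotics of greedy energy points. *Mathematics of Computation* 79, 2010.

[Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.

[OG19] B. Ordozgoiti and A. Gionis. Reconciliation k-median: clustering with non-polarized representatives. *WWW*, 2019.

[Ope26] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[RRT94] S. S. Ravi, D. J. Rosenkrantz and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research* 42, 1994.

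[SKR+23] J. Spoerhase, K. Khodamoradi, B. Riegel, B. Ordozgoiti and A. Gionis. A constant-factor approximation algorithm for reconciliation k-median. *AISTATS*, 2023.

[Th] Bachelor's thesis on exact uncapacitated k-facility location and the reconciliation k-Median. Universität Würzburg.
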